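# Between the SLD and the KMB Fisher information: large deviations of estimators with a finite quantum memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The large deviation bound for consistent quantum estimators is given by the Kubo–Mori–Bogoljubov (KMB) Fisher information $\tilde J$. It falls to the symmetric logarithmic derivative (SLD) Fisher information $J$ when the systems are measured in blocks of any fixed size. We study the bound $J^{(K)}$ for an apparatus that receives the systems one at a time and keeps a $K$-dimensional quantum memory. For every noncommutative family of faithful states, one qubit of memory already exceeds the SLD bound. No finite memory reaches the KMB bound, but $J^{(K)}\to\tilde J$. The deficit has exact order $K^{-2}$ for qubit families and $K^{-2}\log^2K$ for almost all families in higher dimension. Finally, at accuracy $\epsilon$, the KMB bound is approached if and only if the dimension of the memory diverges and its lifetime is large compared with $\epsilon^{-2}$.

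## 1. Introduction

Let a family of quantum states pass through $\sigma=\sum_j s_j|j\rangle\langle j|$ with derivative $X$. Its SLD and KMB Fisher informations at this point are

$$
J=\sum_{j,k}\frac{2|X_{jk}|^2}{s_j+s_k},\qquad
\tilde J=\sum_{j,k}|X_{jk}|^2\,\frac{\log s_j-\log s_k}{s_j-s_k},
$$

where the last quotient is $1/s_j$ if $s_j=s_k$. We have $J\le\tilde J$, with equality exactly when $[X,\sigma]=0$.

Hayashi [1], following Nagaoka [2], compared the two quantities within Bahadur's large deviation theory [3]. He proved that joint measurements on $m$ systems give $J$ when the accuracy $\epsilon$ tends to zero before $m$ tends to infinity. In the opposite order they give $\tilde J$. He left open the explanation of this dependence on the order of limits.

The parameter $m$ combines two resources: the size of the quantum apparatus and the time for which it stays coherent. We separate them and determine the role of each. In particular, an apparatus of fixed size, independent of both $\epsilon$ and the sample size, comes as close to $\tilde J$ as one wishes.

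Several earlier works bear on this question. Block measurements attain the quantum relative entropy [4], and the Schur transform [5] compresses a block to dimension polynomial in $m$. That dimension still diverges as $\epsilon\to0$. Blume-Kohout, Croke and Zwolak [6] showed that a small memory suffices to discriminate finitely many pure states. The power of a memory of fixed size is raised as an open question, for a regret problem in sequential testing, in [7].

Our large memory is an energy ladder of the kind used by Åberg [8]. Korzekwa et al. [9] showed that, in work extraction, bounded references of this kind can approach the free energy but cannot attain it. Our converse rests on the recovery theorem of Junge et al. [10].

Section 2 recalls the results of [1], and section 3 states ours. Section 4 reduces them to estimates of relative entropy, which are obtained in sections 5–7. The longer proofs are given in the appendices.

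## 2. Review of the large deviation bounds

The Hilbert space $\mathcal H$ is finite-dimensional. We fix an interior point $\theta_0$ of the parameter set $\Theta$, and put $\sigma=\rho_{\theta_0}$ and $X=d\rho_\theta/d\theta|_{\theta_0}$. Two assumptions hold throughout.

**[Assumption 1]:** $\Theta$ is a compact interval, the map $\theta\mapsto\rho_\theta$ is injective and $C^1$, and $\rho_\theta>0$.

**[Assumption 2]:** $[X,\sigma]\neq0$.

A sequence of estimators $\vec M=\{M^n\}$ is *weakly consistent* if $\hat\theta\to\theta$ in probability under $\rho_\theta^{\otimes n}$ for every $\theta$. Put

$$
\beta(\vec M,\epsilon)=\limsup_{n\to\infty}\frac{-1}{n}\log \mathrm P^{M^n}_{\theta_0}\{|\hat\theta-\theta_0|>\epsilon\},\qquad
\alpha(\vec M)=\limsup_{\epsilon\to0}\frac{\beta(\vec M,\epsilon)}{\epsilon^2}.
$$

The quantities $\underline\beta$ and $\underline\alpha$ are defined with lower limits.

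By [1], the largest value of $\alpha$ among weakly consistent sequences is $\tilde J/2$. An *$m$-adaptive* estimator measures blocks of $m$ systems and carries only classical data from one block to the next. For such estimators $\alpha\le J/2$, for every fixed $m$.

The bound $\underline\alpha\le J/2$ also holds under the local uniformity condition that [1] calls strong consistency. The estimators below that exceed $J/2$ are therefore superefficient at $\theta_0$, like the one attaining $\tilde J/2$ in [1].

## 3. Outline of main results

**Definition [Procedures with memory].** A *$K$-procedure* starts with a memory $\mathbb C^K$ in a fixed state. At step $l$ it applies an instrument with finitely many outcomes to the $l$-th system and the memory. The only quantum output is the memory. The instrument may depend on all earlier outcomes, and the data are the list of outcomes.

A *$(K,m)$-procedure* also returns the memory to its initial state after every $m$ steps. We write $K=\infty$ if any finite dimension is allowed, and $m=\infty$ if no return is required.

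Thus $K=1$ gives the adaptive estimators of [1], and $(\infty,m)$ gives the $m$-adaptive ones. Define

$$
J^{(K)}=2\sup\{\alpha(\vec M)\mid \vec M\text{ is weakly consistent and uses }K\text{-procedures}\}.
$$

All our lower bounds on $J^{(K)}$ hold with $\underline\alpha$ in place of $\alpha$.

**Theorem 1.** $J=J^{(1)}<J^{(2)}$.

One persistent qubit is thus better than joint measurements on blocks of any fixed size. The ratio $J^{(2)}/J$ can be arbitrarily large, as Example 1 shows.

The behaviour for large $K$ depends on the arithmetic of the frequencies $\omega_{jk}=\log(s_k/s_j)$. We call $\omega_{jk}$ *active* if $\omega_{jk}\ne0$ and $X_{jk}\ne0$, and we distinguish two cases.

- **(L)** All $\omega_{jk}$ lie in $h\mathbb Z$ for some $h>0$. This always holds when $\dim\mathcal H=2$.
- **(G)** There are active frequencies $\omega,\omega'$ and constants $c,A>0$ such that $\operatorname{dist}(k\omega'/\omega,\mathbb Z)\ge ck^{-A}$ for all integers $k\ge1$. When $\dim\mathcal H\ge3$ this holds for almost every $(\sigma,X)$, because rational and Liouville numbers form a null set.

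**Theorem 2.** *There are $c,C>0$, depending on the family, such that for all $K\ge2$,*

$$
\frac{c}{K^2}\le\tilde J-J^{(K)}\le \frac{C\log^2K}{K^2}.
$$

*Both orders occur:*

$$
\tilde J-J^{(K)}\asymp\frac1{K^2}\quad\text{in case (L)},\qquad
\tilde J-J^{(K)}\asymp\frac{\log^2K}{K^2}\quad\text{in case (G)}.
$$

The last theorem allows the limits to be taken jointly in any way.

**Theorem 3.** *Let $K=K(\epsilon)$ and $m=m(\epsilon)$ be arbitrary. Let $I(\epsilon)$ be the supremum of $2\beta(\vec M,\epsilon)/\epsilon^2$ over weakly consistent sequences using $(K,m)$-procedures. As $\epsilon\to0$:*

1. *If $m\epsilon^2\to0$, then $I(\epsilon)\to J$.*
2. *$I(\epsilon)\to\tilde J$ if and only if $K\to\infty$ and $m\epsilon^2\to\infty$.*

## 4. Reduction to relative entropy

For states $\rho$ and $\sigma>0$, write $D=D(\rho\|\sigma)$. Let $a_n^K$ be the supremum of $D(\mathrm P_\rho\|\mathrm P_\sigma)$ over $K$-procedures on $n$ systems. This sequence is superadditive and is at most $nD$. Put

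$$
D_{K,m}=\frac{a_m^K}{m},\qquad D_K=D_{K,\infty}=\lim_n\frac{a^K_n}{n}=\sup_n\frac{a^K_n}{n}.
$$

We write $D_{K,m}(\theta)$ when $\rho=\rho_\theta$.

**Lemma 4.** *Every weakly consistent sequence using $(K,m)$-procedures satisfies*

$$
\beta(\vec M,\epsilon)\le\inf_{|\theta-\theta_0|>\epsilon}D_{K,m}(\theta).
$$

*There is one such sequence which satisfies, for all $\epsilon>0$,*

$$
\underline\beta(\vec M,\epsilon)\ge\inf_{|\theta-\theta_0|\ge\epsilon}D_{K,m}(\theta).
$$

The construction follows the two-stage scheme of [1].

**[Construction of $\vec M$]:** Consider $K$-procedures on $m$ systems, or on any finite number of systems if $m=\infty$. Each has a relative entropy per system that is continuous in $\theta$. Since $C(\Theta)$ is separable, we can choose procedures $\pi_1,\pi_2,\dots$ whose functions $R_j$ satisfy $\sup_jR_j=D_{K,m}$. Fix $N$ and put $R^N=\max_{j\le N}R_j$.

Measure about $\sqrt n$ systems with an informationally complete POVM to get a uniformly consistent estimate $\check\theta$. Choose $j\le N$ with $R_j(\check\theta)=R^N(\check\theta)$. Repeat $\pi_j$ on the remaining systems as often as possible, say $\nu$ times, and let $\hat{\mathrm P}$ be the empirical distribution of the results. Output $\check\theta$ if

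$$
\nu D(\hat{\mathrm P}\|\mathrm P^{\pi_j}_{\theta_0})\ge n\big(R^N(\check\theta)-1/N\big),
$$

and output $\theta_0$ otherwise.

*Proof of Lemma 4.* Let $p_{n,\theta}=\mathrm P_\theta\{|\hat\theta-\theta_0|>\epsilon\}$. Monotonicity of the relative entropy gives

$$
-p_{n,\theta}\log p_{n,\theta_0}\le D(\mathrm P_\theta\|\mathrm P_{\theta_0})+\log2.
$$

The right side is at most $nD_{K,m}(\theta)+O(1)$; for finite $m$ this follows from the chain rule. Since $p_{n,\theta}\to1$ when $|\theta-\theta_0|>\epsilon$, the first claim follows.

For fixed $N$, the law of large numbers and the uniform continuity of the $R_j$ show that the constructed estimator outputs $\check\theta$ with probability tending to one, uniformly in $\theta$. It is therefore uniformly consistent. The method of types gives

$$
p_{n,\theta_0}\le(n+1)^{c_N}\exp\Big(-n\min_{|\theta-\theta_0|\ge\epsilon}R^N(\theta)+\frac nN\Big).
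$$

Let $N=N(n)\to\infty$ so slowly that uniform consistency is kept and $c_N\log n=o(n)$. The continuous functions $R^N$ increase to $D_{K,m}$, so their minima on a compact set converge to its infimum. ∎

The function $D_{K,m}\ge D_{1,1}$ is bounded away from zero outside every neighbourhood of $\theta_0$. Hence only $\rho=\rho_{\theta_0+\epsilon}$ with small $\epsilon$, of either sign, has to be considered. In particular,

$$
\liminf_{\epsilon\to0}\frac{2D_K(\theta_0+\epsilon)}{\epsilon^2}\le J^{(K)}\le\limsup_{\epsilon\to0}\frac{2D_K(\theta_0+\epsilon)}{\epsilon^2}.\tag{1}
$$

To bound $a_n^K$ from below, we assign a score $S$ to the data and use the Donsker–Varadhan inequality

$$
D(\mathrm P_\rho\|\mathrm P_\sigma)\ge\mathrm E_\rho S-\log\mathrm E_\sigma e^S.\tag{2}
$$

## 5. The bound under a finite memory

A procedure that loses little relative entropy must keep a record of the phase $t$ of the flow $\rho\mapsto\sigma^{it}\rho\sigma^{-it}$. A memory of dimension $K$ can resolve only about $K$ values of this phase. To make this precise, put

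$$
g(t)=\frac18\|\sigma^{it}\rho\sigma^{-it}-\rho\|_2^2=\frac12\sum_{j,k}|\rho_{jk}|^2\sin^2\frac{\omega_{jk}t}{2}.
$$

**Lemma 5.** *There is an absolute constant $C$ such that, for all $T>0$,*

$$
\frac TK\le\int_{-T}^T\min\Big\{1,\;Ce^{2\pi|t|}\Big(\frac{D-D_K}{g(t)}\Big)^{3/4}\Big\}\,dt,\tag{3}
$$

*where the integrand is $1$ if $g(t)=0$. Moreover, for all $m$ and $t$,*

$$
1\le4e^{-mg(t)}+Ce^{2\pi|t|}\,(mD-a^\infty_m).\tag{4}
$$

The proof is given in Appendix A.

*Proof of the lower bounds in Theorem 2.* Take $\rho=\rho_{\theta_0+\epsilon}$ with $\epsilon$ small, and put $z=(D-D_K)/\epsilon^2$. For every active $\omega$ we have $g(t)\ge c\epsilon^2\sin^2(\omega t/2)$. With $t_0=\pi/|\omega|$, this gives $g(t)\ge c\epsilon^2t^2$ on $|t|\le t_0$. That interval contributes at most

$$
C\int_{\mathbb R}\min\{1,(z/t^2)^{3/4}\}\,dt\le C\sqrt z
$$

to (3). Taking $T=t_0$, we get $z\ge c/K^2$.

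Now assume (G). For $|t|>t_0$, let $k\ge1$ be the integer nearest to $|\omega t|/2\pi$. Then

$$
\operatorname{dist}(k\omega'/\omega,\mathbb Z)\le C\big(|\sin(\omega t/2)|+|\sin(\omega't/2)|\big),
$$

so that $g(t)\ge c\epsilon^2|t|^{-2A}$. Since $2\pi<7$, inequality (3) yields

$$
T/K\le C\sqrt z+Ce^{7T}z^{3/4}.
$$

If $z\le1/K$, take $T=(\log K)/28$. Then $e^{7T}z^{1/4}\le1$, and we obtain $z\ge cK^{-2}\log^2K$. If $z>1/K$, this inequality is immediate. Now apply (1) and $D=\tilde J\epsilon^2/2+o(\epsilon^2)$. ∎

## 6. Attainability of the bounds

### 6.1 A memory of one qubit

Let $L$ be the SLD, so that $X=(L\sigma+\sigma L)/2$. By Assumption 2, $[L,\sigma]\ne0$. Put $G=i[L,\sigma]/\|[L,\sigma]\|_2^2$ and $v=\operatorname{Tr}\sigma G^2$. A direct calculation gives

$$
\operatorname{Tr}\sigma G=\operatorname{Tr}XG=0,\qquad \operatorname{Tr}\sigma LG=-\operatorname{Tr}\sigma GL=i/2.\tag{5}
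$$

**[Construction]:** Fix $T,b>0$ and prepare the memory in $|+\rangle=(|0\rangle+|1\rangle)/\sqrt2$. To each of $\lfloor T/\epsilon^2\rfloor$ systems, apply $U_a=e^{-ia\epsilon G/T}$ controlled by the memory value $a\in\{0,1\}$. Then measure $L$ on that system, and score $\epsilon$ times the outcome.

At the end, measure on the memory the projection $Q$ orthogonal to $\chi=(|0\rangle+e^{1/2}|1\rangle)/\sqrt2$. Score $b$ if $Q$ occurs. Let $S$ be the total score.

*Proof of Theorem 1.* The equality $J^{(1)}=J$ is due to [1]. It also follows from section 7, since $D_1=D_{1,1}$ by the chain rule.

Let $\rho=\rho_{\theta_0+\epsilon}$. By (5),

$$
\operatorname{Tr}LU_a\rho U_a^*=\epsilon\Big(J+\frac aT\Big)+o(\epsilon),\qquad
\operatorname{Tr}U_a\rho U_{a'}^*=1-\frac{\epsilon^2(a-a')^2v}{2T^2}+o(\epsilon^2).
$$

Hence, as $\epsilon\to0$,

$$
\mathrm E_\rho S\to TJ+\tfrac12+b\operatorname{Tr}Q\tau_T,\qquad (\tau_T)_{aa'}=\tfrac12e^{-(a-a')^2v/2T}.
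$$

Under $\sigma$, weight each outcome by the exponential of its score. Each step then multiplies the $(a,a')$ entry of the memory by

$$
\operatorname{Tr}e^{\epsilon L}U_a\sigma U_{a'}^*=1+\epsilon^2\Big(\frac J2+\frac{a+a'}{2T}-\frac{(a-a')^2v}{2T^2}\Big)+O(|\epsilon|^3).
$$

Therefore

$$
\mathrm E_\sigma e^S\to e^{TJ/2}\operatorname{Tr}e^{bQ}\tau_T',\qquad (\tau'_T)_{aa'}=e^{(a+a')/2}(\tau_T)_{aa'}.
$$

As $T\to\infty$, we have $\tau_T\to|+\rangle\langle+|$ and $\tau_T'\to|\chi\rangle\langle\chi|$. The limit of the right side of (2) is thus

$$
\frac{TJ}2+\frac12+b\langle+|Q|+\rangle-\log\frac{1+e}2+o(1)\qquad(T\to\infty).
$$

Since $\langle+|Q|+\rangle>0$, we can choose $b$, and then $T$, so that this exceeds $TJ/2+1$. By (1), $J^{(2)}\ge J+2/T$. ∎

**Example 1 [Equatorial spin 1/2 family].** Let $\rho_\theta$ have Bloch vector $r(\sin\theta,0,\cos\theta)$, with $|\theta|\le1$ and $\theta_0=0$. Then $J=r^2$ and $\tilde J=\frac r2\log\frac{1+r}{1-r}$. We show that

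$$
\lim_{r\to1}J^{(2)}/\tilde J=1.
$$

Prepare the memory in $\sigma$. For $l\le T/\epsilon^2$, couple the $l$-th system to it by

$$
\exp\big(\epsilon k(l\epsilon^2)(|01\rangle\langle10|-|10\rangle\langle01|)\big),\qquad k(s)=(s+\eta T)^{-1/2},
$$

where $\eta>0$, and discard the system. Under $\sigma$ the memory stays in $\sigma$. Under $\rho_\epsilon$, expansion to order $\epsilon^2$ shows that its Bloch vector converges, as $\epsilon\to0$, to the solution of

$$
\dot v_1=-\tfrac12k^2v_1+krv_3,\qquad \dot v_3=-k^2(v_3-r)-krv_1,\qquad (v_1,v_3)(0)=(0,r).
$$

At the end, measure $|1\rangle\langle1|$ on the memory. Its probability is $(1-r)/2$ under $\sigma$, and tends to $(1-v_3(T))/2\ge v_1(T)^2/4$ under $\rho_\epsilon$. By (1),

$$
J^{(2)}\ge\frac2T\Big(\frac{v_1(T)^2}4\log\frac2{1-r}-\log2\Big).
$$

The lower limit of $J^{(2)}/\tilde J$ is therefore at least the value of $v_1(T)^2/T$ at $r=1$. There $v_3=1-O(T)$, and the first equation gives $v_1(T)^2/T=(1+O(T))/(1+\eta)$. Letting $T\to0$ and then $\eta\to0$ proves the claim.

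### 6.2 A large memory

Put $\mu=\|[\rho,\log\sigma]\|_2$ and $w=h(K-1)/2$. In case (L), $h$ is the given lattice spacing. Otherwise we take $h=\pi/(8\log K)$.

**Proposition 6.** *There are a neighbourhood of $\sigma$ and constants $C,K_0$ such that, for all $\rho$ in the neighbourhood, all $K\ge K_0$ and all $n$,*

$$
a_n^K\ge n\Big(D-\frac{C\mu^2}{w^2}\Big)-Cw^2.
$$

*The same holds for any fixed $\rho>0$, with constants depending on $\rho$.*

For $\rho=\rho_{\theta_0+\epsilon}$ we have $\mu=O(|\epsilon|)$. Proposition 6 and (1) thus give $\tilde J-J^{(K)}\le C/w^2$, which completes the proof of Theorem 2. The factor $\mu^2$ is what allows $\epsilon\to0$ at fixed $K$.

We use a quantum form of the Foster–Lyapunov drift criterion [11]. Write $A\circ B=(AB+BA)/2$ and $\langle B\rangle_\rho=\operatorname{Tr}_{\mathcal H}(\rho\otimes1)B$.

**Lemma 7.** *Let $\dim\mathcal M\le K$. Take finitely many operators $A_y:\mathcal H\otimes\mathcal M\to\mathcal M$ with $\sum_yA_y^*A_y=1$, finitely many "jump" operators $B_z$ on $\mathcal M$, and real scores $\ell_y,\ell_z$. Suppose that operators $W>0$ and $Y=Y^*$ on $\mathcal M$, and numbers $\delta,\varrho$, satisfy*

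$$
\mathcal Q:=\sum_ye^{\ell_y}\langle A_y^*WA_y\rangle_\sigma-W+\sum_z\big(e^{\ell_z}B_z^*WB_z-B_z^*B_z\circ W\big)\le\delta W,
$$

$$
\mathcal P:=\sum_y\langle A_y^*(\ell_y+Y)A_y\rangle_\rho-Y+\sum_z\big(B_z^*(\ell_z+Y)B_z-B_z^*B_z\circ Y\big)\ge\varrho.
$$

*Then $a_n^K\ge n(\varrho-\delta)-2\|Y\|-\log(\|W\|\|W^{-1}\|)$.*

Lemma 7 is proved in Appendix B. If $\mu=0$, a measurement in a common eigenbasis proves Proposition 6, so we assume $\mu>0$.

**[Construction]:** We describe the system, the memory and the operations in turn.

*The system.* Put $E_j=\log(s_1/s_j)$ and $H=\sum_jE_j|j\rangle\langle j|$, and from now on let $G=i[H,\rho]$. Choose the eigenbasis of $\sigma$ and a unitary $u$ so that

$$
u\rho u^*=\sum_ir_i|i\rangle\langle i|,\qquad u_{ii}\ge0,\qquad\|u-1\|\le C\mu.\tag{6}
$$

For a fixed $\rho$ this is trivial. Near $\sigma$, the state $\rho$ is within $O(\mu)$ of its pinching by the eigenprojections $P_a$ of $\sigma$. The spectral projections $P'_a$ of $\rho$ onto the corresponding clusters of eigenvalues therefore equal $P_a+O(\mu)$. Take the unitary polar factor of $\sum_aP_aP'_a$, choose the basis within each block to diagonalize $u\rho u^*$, and adjust phases.

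It follows that $u_{ii}=1+O(\mu^2)$, that $\rho_{jk}=O(\mu)$ for $j\ne k$, and that

$$
\Delta_0:=\sum_j(\rho_{jj}-r_j)E_j=O(\mu^2),\qquad D=\sum_ir_i\log\frac{r_i}{s_i}+\Delta_0.\tag{7}
$$

*The memory.* Let $x$ be the position operator on $\ell^2(h\mathbb Z)$. Identify $|a\rangle$ with the function $e^{iat}$ on $|t|\le\pi/h$, so that periodic functions of $t$ act by multiplication. Put

$$
w_0=w-w^{3/4},\qquad w_1=w^{2/3},\qquad\kappa=w^{-2}.
$$

The memory $\mathcal M$ is the range of the projection $\Pi$ onto $|x|\le w_0$. Its dimension is at most $K$. A *reset* replaces its state by the unit vector $\phi\propto(1-|x|/w_1)_+$. Define

$$
\xi(t)=\frac{1-e^{iht}}{1-e^{-2h}e^{iht}},\qquad q(t)=|\xi(t)|^2.
$$

In case (L), put $\vartheta(t)=t$ and $\zeta=0$. Otherwise put $t_*=\pi/(2h)=4\log K$, and define two functions by convolution with $(\pi\cosh t)^{-1}$:

- $\vartheta$ is the smoothed triangle wave $h^{-1}\arcsin(\sin ht)$;
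- $\zeta$ is the smoothed periodic extension of the indicator of $\{t_*/2\le|t|\le2t_*\}$.

In both cases $M=e^{iH\otimes\vartheta(t)}$ is periodic in $t$ and unitary.

*The operations.* Let $\lambda_0,\lambda_1,\lambda_2,\lambda$ be large constants, and put $a_0=h\lceil1/h\rceil$.

**(O1)** To a new system and the memory apply
$$U=M^*Z(x)M,\qquad Z(x)=u\,e^{i\kappa G\otimes x}.$$
Measure the system in the basis $\{|i\rangle\}$, with score $\ell_i=\log(r_i/s_i)$.

**(O2)** Use the jumps $B_\pm=\mu e^{\pm ia_0t}g_\pm(x)$, with scores $\mp a_0$, where
$$g_\pm^2=\lambda_0\mp\frac{\Delta_0/\mu^2+b(x)}{2a_0},\qquad b(x)=\frac\lambda{w-x}-\frac\lambda{w+x}.$$
For large $K$ we have $|b|\le1$ on $\mathcal M$. We fix $\lambda_0$ so that $g_\pm\ge1$ there.

**(O3)** Use jumps that reset the memory, with score $-3w$ and $\sum_zB_z^*B_z=\mu^2\Pi\Gamma(t)\Pi$, where
$$\Gamma=\lambda_1w^{-2}q^2+\lambda_2\zeta^2.$$

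**(O4)** Use the jumps $\mu\sqrt{\Xi(a)}\,|\phi\rangle\langle a|$ for $|a|\le w_0$, with scores $a-\log\langle\phi|e^x|\phi\rangle$, where
$$\Xi(x)=w^2\big(e^{(x-w_0)/w_1}+e^{(-x-w_0)/w_1}\big).$$

After (O1) and (O2), measure $\{\Pi,1-\Pi\}$. On overflow, reset the memory and add the score $-3w$. All operations then have their output in $\mathcal M$.

In (O1), the operator $M$ lets the ladder absorb the change of $H$ caused by $u$, as in [8]. This works when $t$ is near zero, and the factor $e^{i\kappa G\otimes x}$ uses the coherence of the incoming system to push $t$ towards zero. Operation (O2) keeps $x$ away from the ends of the ladder. Operations (O3) and (O4) remove rare large excursions of $t$ and $x$.

Appendix C verifies the hypotheses of Lemma 7 and so proves Proposition 6.

**Remark.** The quantity $D_K$ is the optimal exponent of the second error probability for $K$-procedures whose first error probability tends to zero. This follows from the classical Stein lemma and the first argument in the proof of Lemma 4. Theorems 1 and 2 therefore also describe the detection of a weak signal.

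Section 5 and Proposition 6 apply equally to a fixed noncommuting pair $\rho,\sigma>0$, with active frequencies defined by $\rho$. They give the same two exact orders for $D-D_K$.

## 7. The order of limits

*Proof of Theorem 3.* By Lemma 4, it suffices to estimate $D_{K,m}(\theta)$ near $\theta_0$. For upper bounds we take $\theta=\theta_0+\epsilon+\epsilon^2$.

*Part 1.* Measuring $L$ gives $D_{1,1}(\theta)\ge(\theta-\theta_0)^2(J/2-o(1))$. For the converse, put $\tau=m\epsilon^2$ and write $\rho=\sigma^{1/2}(1+S)\sigma^{1/2}$. Let $\{M_y\}$ be any POVM on $m$ systems. The states

$$
\pi_y=(\sigma^{\otimes m})^{1/2}M_y(\sigma^{\otimes m})^{1/2}/\mathrm P_\sigma(y)
$$

average to $\sigma^{\otimes m}$, and

$$
z(y):=\frac{\mathrm P_\rho(y)}{\mathrm P_\sigma(y)}-1=\operatorname{Tr}\pi_y\Big(\prod_l(1+S_l)-1\Big).
$$

Write $z=z_1+z_2$, where $z_1$ comes from the linear term $\sum_lS_l$.

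Under $\sigma^{\otimes m}$, the commuting observables $S_l$ are independent, centred and $O(\epsilon)$. The nonlinear part of the product has second moment $O(\tau^2)$. By Burkholder's inequality, the product minus one has fourth moment $O(\tau^2)$. Jensen's inequality now gives

$$
\mathrm E_\sigma z_2^2=O(\tau^2),\qquad \mathrm E_\sigma|z|^3=O(\tau^{3/2}).
$$

The number $\mathrm E_\sigma z_1^2$ is the classical Fisher information of the POVM in the direction $\rho-\sigma$. It is at most the SLD information $\tau(J+o(1))$. Since $(1+z)\log(1+z)-z\le z^2/2+|z|^3$ for $z\ge-1$, we obtain $a_m^\infty\le\tau(J/2+o(1))$ as $\tau\to0$.

*Part 2.* If $K$ stays bounded along a subsequence, section 5 keeps $I(\epsilon)$ away from $\tilde J$. Next, (4) at $t=t_0$ gives $m'D-a_{m'}^\infty\ge c$ whenever $m'\ge C\epsilon^{-2}$. Take for $m'$ the least multiple of $m$ with this property. Superadditivity gives

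$$
D-D_{\infty,m}\ge\frac{c}{m+C\epsilon^{-2}}.
$$

Thus $m\epsilon^2\to\infty$ is also necessary.

Conversely, fix a large $K_1$. Once $K\ge K_1$, Proposition 6 gives, for $\theta$ near $\theta_0$,

$$
D_{K,m}(\theta)\ge D(\rho_\theta\|\sigma)-C(\theta-\theta_0)^2\frac{\log^2K_1}{K_1^2}-\frac{CK_1^2}m.
$$

The last term is $o(\epsilon^2)$. Apply Lemma 4, let $\epsilon\to0$, and then let $K_1\to\infty$. ∎

## Conclusions

The SLD and KMB Fisher informations are the two ends of a hierarchy

$$
J=J^{(1)}<J^{(2)}\le J^{(3)}\le\cdots<\tilde J=\lim_{K\to\infty}J^{(K)}.
$$

The dependence on the order of limits found in [1] comes from the lifetime of the memory, whose critical scale is $\epsilon^{-2}$. When the lifetime is unrestricted, the limits in the memory dimension and in the accuracy can be taken in either order.

We have not determined the exact values of $J^{(K)}$ or the leading constants in Theorem 2. The exact order also remains open for families that satisfy neither (L) nor (G).

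## Appendix A. Proof of Lemma 5

Let $F(\nu,\nu')=\|\sqrt\nu\sqrt{\nu'}\|_1$. We use Theorem 2.1 of [10]. For a channel $\mathcal N$ and states with $\operatorname{supp}\nu\subset\operatorname{supp}\nu'$, it states that

$$
D(\nu\|\nu')-D(\mathcal N\nu\|\mathcal N\nu')\ge-2\int_{\mathbb R}\frac{\pi\log F(\nu,\mathcal R^s\mathcal N\nu)}{1+\cosh2\pi s}\,ds.\tag{A1}
$$

Here

$$
\mathcal R^s(B)=\nu'^{-is}\,\mathcal R^0\big((\mathcal N\nu')^{is}B(\mathcal N\nu')^{-is}\big)\,\nu'^{is},
$$

and $\mathcal R^0$ is the Petz map, which is a channel on the support of $\mathcal N\nu'$. We also use $1-F\le\frac12\|\nu-\nu'\|_1\le\sqrt{1-F^2}$ [12]. In particular, $F(\rho,\sigma^{it}\rho\sigma^{-it})\le e^{-g(t)}$.

Fix a $K$-procedure on $n$ systems. After $l$ steps, the joint states of the data and the memory under $\rho$ and $\sigma$ have the form

$$
\Omega_l=\sum_y\mathrm P_\rho(y)|y\rangle\langle y|\otimes\tau_y,\qquad\Omega'_l=\sum_y\mathrm P_\sigma(y)|y\rangle\langle y|\otimes\tau'_y.
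$$

The losses $\delta_l=D(\Omega_{l-1}\|\Omega'_{l-1})+D-D(\Omega_l\|\Omega'_l)$ are nonnegative, and $\sum_l\delta_l\le nD-D(\mathrm P_\rho\|\mathrm P_\sigma)$. Define

$$
\varphi_l(t)=\sum_y\mathrm P_\rho(y)\,\big|\operatorname{Tr}\tau_y(\tau'_y)^{it}\big|^2\in[0,1].
$$

*Lower bound on $\varphi_l$.* Each trace is the characteristic function of a distribution $(p_a)$ with at most $K$ atoms. The function $(1-|t|/T)_+$ has a nonnegative Fourier transform, and $\sum_ap_a^2\ge1/K$. Hence

$$
\int_{-T}^T\varphi_l(t)\,dt\ge T/K.\tag{A2}
$$

*Upper bound on $\varphi_l$.* For $l\ge m$, apply (A1) to the last $m$ steps, with

$$
\nu=\Omega_{l-m}\otimes\rho^{\otimes m},\qquad\nu'=\Omega'_{l-m}\otimes\sigma^{\otimes m}.
$$

The left side is $\Sigma_l=\delta_{l-m+1}+\dots+\delta_l$. Put $\eta(s)=1-F(\nu,\mathcal R^s\Omega_l)^2$. Then $\int e^{-2\pi|s|}\eta(s)\,ds\le\Sigma_l$. Given $t$, there is therefore an $s\in[0,1]$ with

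$$
\eta(s)+\eta(s+t)\le2e^{2\pi(1+|t|)}\Sigma_l.
$$

Let $\nu(t)=\nu'^{it}\nu\nu'^{-it}$ and $\Omega_l(t)=\Omega_l'^{\,it}\Omega_l\Omega_l'^{\,-it}$. By definition,

$$
\mathcal R^s\Omega_l(t)=\nu'^{it}(\mathcal R^{s+t}\Omega_l)\nu'^{-it}.
$$

Thus the single channel $\mathcal R^s$ recovers $\nu$ from $\Omega_l$ and $\nu(t)$ from $\Omega_l(t)$, with squared fidelities $1-\eta(s)$ and $1-\eta(s+t)$.

Some test distinguishes $\nu$ from $\nu(t)$ with sum of errors at most $e^{-mg(t)}$. Replacing a state by one at squared fidelity $1-\eta$ raises a probability $p$ to at most $(\sqrt p+\sqrt\eta)^2\le2p+2\eta$. Composing the test with $\mathcal R^s$, we find

$$
1-\tfrac12\|\Omega_l-\Omega_l(t)\|_1\le2e^{-mg(t)}+2\eta(s)+2\eta(s+t).
$$

Evaluate the left side block by block. Since $1-\sqrt{1-F^2}\ge F^2/2$ and $F(\tau,V\tau V^*)\ge|\operatorname{Tr}\tau V|$ for unitary $V$, it is at least $\varphi_l(t)/2$. Therefore

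$$
\varphi_l(t)\le4e^{-mg(t)}+8e^{2\pi(1+|t|)}\Sigma_l.\tag{A3}
$$

If $l=m=n$ and the last instrument leaves the memory in a fixed pure state, then $\varphi_l=1$. This proves (4).

To prove (3), put $\delta=D-D_K$. Take procedures whose relative entropy per system tends to $D_K$ as $n\to\infty$. By (A3), the averages $\bar\varphi=\frac1n\sum_l\varphi_l$ satisfy, for every $m$,

$$
\limsup_n\bar\varphi(t)\le4e^{-mg(t)}+8e^{2\pi(1+|t|)}m\delta.
$$

If $z=\delta/g(t)\in(0,1)$, choose $m=\lceil g(t)^{-1}\log(1/z)\rceil$. Since $g\le1$, the right side is at most $Ce^{2\pi|t|}z^{3/4}$. If $z=0$, let $m\to\infty$. If $z\ge1$, use $\bar\varphi\le1$. Now (A2) and the reverse Fatou lemma give (3). ∎

## Appendix B. Proof of Lemma 7

Fix a small $p>0$, and put $p'=p/(1-p)$. A *move* is defined as follows. With probability $p$, apply $\{A_y\}$ to a new system and the memory. Otherwise, apply to the memory the instrument with Kraus operators $\sqrt{p'}B_z$ and $(1-p'\sum_zB_z^*B_z)^{1/2}$. The last outcome has score zero.

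Let $\tau_k$ be the conditional state of the memory after $k$ moves. Let $S_k$ be the sum of their scores minus $kp(\delta+C_1p)$, where $C_1$ is a large constant independent of $p$.

Under $\sigma$, one move weighted by the exponential of its score takes $W$ to $W+p\mathcal Q+O(p^2)$ in the Heisenberg picture. Hence $e^{S_k}\operatorname{Tr}\tau_kW$ is a nonnegative supermartingale. In the same way, under $\rho$,

$$
S_k+\operatorname{Tr}\tau_kY-kp(\varrho-\delta-2C_1p)
$$

is a submartingale with bounded increments.

Stop when $n$ systems have been used. The stopping time has mean $n/p$, so optional stopping gives

$$
\mathrm E_\sigma e^S\le\|W\|\|W^{-1}\|,\qquad\mathrm E_\rho S\ge n(\varrho-\delta-2C_1p)-2\|Y\|.
$$

The moves up to and including the use of one system form an instrument with countably many outcomes. It does not depend on earlier outcomes, so its outcomes can be grouped into finitely many classes with an arbitrarily small loss of relative entropy. Apply (2) and let $p\to0$. ∎

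## Appendix C. Proof of Proposition 6

We apply Lemma 7 with

$$
W=e^x,\qquad Y=\Pi(x-V)\Pi,\qquad V=\Lambda w^2q(t)+f(x),
$$

$$
f(x)=w^3\int_0^1a^2e^{-aw}\cosh(ax)\,da.
$$

Here $\Lambda\ge1$ is one more constant. We fix $\lambda_2$ in C.2. The constants $c,C$ are independent of $K$, of $\rho$ near $\sigma$, and of $\lambda_1,\Lambda,\lambda$. We take $K$ large after these three have been chosen. Operator inequalities are understood as quadratic forms on $\mathcal M$.

### C.1 Elementary estimates

Put $\|A\|_*=\sup_{-1\le s\le1}\|e^{sx}Ae^{-sx}\|$. For a periodic function $\psi(t)$ that is analytic in a strip,

$$
[x,\psi]=-i\psi',\qquad e^{sx}\psi(t)e^{-sx}=\psi(t-is).
$$

If $\psi\ge0$ on the real line and $-1\le a\le1$, Cauchy's estimate gives

$$
\psi\circ e^{ax}=e^{ax/2}\operatorname{Re}\psi(t+ia/2)\,e^{ax/2}\ge-C\|\psi\|_*a^2e^{ax}.\tag{C1}
$$

*The function $q$.* The geometric series for $\xi$ shows that the Fourier coefficients satisfy $\sum_ae^{|a|}(|\hat\xi(a)|+|\hat q(a)|)\le C$. Moreover, $q\asymp\min\{1,t^2\}$, and $tq'(t)\ge ct^2$ in a fixed neighbourhood of zero. Since $q\le Ch^{-2}|1-e^{iht}|^2$, we have $\langle\phi|q|\phi\rangle\le Cw_1^{-2}$. We write

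$$
N=q+w^{-2}.
$$

*The functions $\vartheta$ and $\zeta$.* On $|\operatorname{Im}t|\le1$, the functions $\vartheta'$, $\zeta$ and $e^{\pm iE_j\vartheta}$ are uniformly bounded, together with their first two derivatives. For real $t$ and $|s|\le1$,

$$
|1-\vartheta'(t+is)|\le C\zeta(t)^2,\qquad\operatorname{Re}\big[\zeta(t+i/2)^2\big]\ge c\zeta(t)^2.\tag{C2}
$$

Also $\zeta\le Cw^{-2}$ on $|t|\le1$, and hence $\zeta^2\le CN$.

These claims are trivial in case (L). Otherwise, the definitions give

$$
|1-\vartheta'(t+is)|\le Ce^{-(t_*-|t|)_+},\qquad \zeta(t)\asymp e^{-(t_*/2-|t|)_+}.
$$

These imply all the claims except the second inequality of (C2). That one follows from $|\arg\cosh(t+i/2)|\le1/2$ and $|\cosh(t+i/2)|\le\cosh t$. In both cases $\vartheta$ is odd, $|\vartheta(t)|\le|t|$, and $\vartheta'\ge1/2$ on $|t|\le1$.

*The function $f$.* Put $d=w-|x|$. On $\mathcal M$, the function $f$ and its derivatives agree with those of $(1-x/w)^{-3}+(1+x/w)^{-3}$, up to $O(w^3e^{-w^{3/4}})$. Also $f$ is even and convex. Hence

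$$
f\asymp\frac{w^3}{d^3},\qquad f''\le\frac{Cw^3}{d^5},\qquad bf'\ge0,\qquad bf'\ge\frac{c\lambda w^3}{d^5}\ \text{ if }d\le\frac w2.\tag{C3}
$$

In particular, $\langle\phi|V|\phi\rangle\le C\Lambda w^{2/3}$.

*The edge weight.* Put $\gamma(x)=e^{x-w_0}+e^{-x-w_0}$. On the whole ladder,

$$
1-\Pi\le\gamma,\qquad |x|\le w_0+\gamma,\qquad A^*\gamma A\le\|A\|_*^2\gamma.\tag{C4}
$$

The function $f_1(x)=w^3\int_0^1a^3e^{-aw}\cosh(ax)\,da$ is at most $Cw^3/d^4\le C$ on $\mathcal M$. Consequently $f_1\le C(1+\gamma)$ on the whole ladder.

*The unitary $U$.* The diagonal of $G$ vanishes. By (6),

$$
|Z_{ij}(x)|\le C\mu(1+\kappa|x|)\quad(i\ne j),\qquad|Z_{ii}(x)-1|\le C\mu^2(1+\kappa|x|)^2.
$$

We have $U_{ij}=e^{-iE_i\vartheta}Z_{ij}(x)e^{iE_j\vartheta}$, and $\|x^ke^{iE_j\vartheta}\Pi\|_*\le Cw^k$ for $k\le2$. Thus $\|U_{ij}\Pi\|_*\le C\mu$ for $i\ne j$, and $\|(U_{ii}-1)\Pi\|_*\le C\mu^2$.

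Let $\Phi(B)=\langle U^*BU\rangle_\rho=\sum_{i,j,k}\rho_{kj}U_{ij}^*BU_{ik}$. Every term other than those with $i=j=k$ contains two factors of order $\mu$. Therefore, on $\mathcal M$,

$$
\Phi(B)-B=\sum_\alpha F_\alpha^*BF'_\alpha,\qquad\sum_\alpha\|F_\alpha\|_*\|F'_\alpha\|_*\le C\mu^2,\tag{C5}
$$

for finitely many operators $F_\alpha,F'_\alpha$ that do not depend on $B$.

### C.2 The inequality for $\mathcal Q$

Replacing $\Pi e^x\Pi$ by $e^x$ after (O1) and (O2) can only increase $\mathcal Q$. The resets with score $-3w$ have total rate at most $C\mu^2$. Since $e^{-w}\le W\le e^w$, they contribute at most $C\mu^2e^{-w}W$. The remaining contributions of (O2) and (O4) vanish by the choice of scores.

For (O1), put $\tilde\vartheta(t)=\vartheta(t-i/2)+i/2$. Then

$$
\sum_{i,j}s_je^{\ell_i}U_{ij}^*WU_{ij}=W^{1/2}\sum_{i,j}r_i\tilde U_{ij}^*\tilde U_{ij}\,W^{1/2},\qquad\tilde U_{ij}=e^{-iE_i\tilde\vartheta}Z_{ij}(x)e^{iE_j\tilde\vartheta}.
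$$

If $\psi(t)$ has two bounded derivatives, then

$$
[Z,\psi]\Pi=\big(\psi(t+\kappa uGu^*)-\psi(t)\big)Z\Pi=\kappa\psi'G\,\Pi+O(\kappa\mu^2).
$$

Hence $\tilde U_{ij}\Pi$ equals $e^{i(E_j-E_i)\tilde\vartheta}Z_{ij}\Pi$, up to $O(\kappa\mu)$ for $i\neq j$ and $O(\kappa\mu^2)$ for $i=j$.

By (C2), $|\operatorname{Im}\tilde\vartheta|\le C\zeta^2$. We also have $\sum_j|Z_{ij}(x)|^2=1$ and $Z_{ij}\Pi=u_{ij}\Pi+O(\mu/w)$. It follows that

$$
\sum_j\tilde U_{ij}^*\tilde U_{ij}\le1+C\sum_{j\ne i}Z_{ij}^*\zeta^2Z_{ij}+C\kappa\mu^2\le1+C\mu^2(\zeta^2+w^{-2}).
$$

By (C1) and (C2), the anticommutator term of (O3) satisfies

$$
-\mu^2\,\Gamma\circ W\le\mu^2W^{1/2}\big(-c\lambda_2\zeta^2+C\lambda_1w^{-2}\big)W^{1/2}.
$$

Fix $\lambda_2$ large enough to cancel the term in $\zeta^2$. Then

$$
\mathcal Q\le C(1+\lambda_1)\mu^2w^{-2}W.\tag{C6}
$$

### C.3 The inequality for $\mathcal P$

*Overflow.* After (O1) or (O2), the overflow test replaces the untruncated operator $x-V$ by $x-V+(1-\Pi)f+B$, where

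$$
B=\Lambda w^2(q-\Pi q\Pi)-(1-\Pi)\big(x+3w+\langle\phi|V|\phi\rangle\big).
$$

We may drop the positive term $(1-\Pi)f$. We have $\Pi B\Pi=0$, and (C4) gives $\|\gamma^{-1/2}B\gamma^{-1/2}\|\le C\Lambda w^2$. By (C4), (C5) and $\|B_\pm\Pi\|_*\le C\mu$, the contribution of $B$ is at least

$$
-C\Lambda\mu^2w^2\gamma.\tag{C7}
$$

From now on we use $x-V$ in (O1) and (O2).

*The score and $x$ under (O1).* Put $A_{ik}=\langle i|Uu^*|k\rangle$, so that $\Phi(\cdot)=\sum_{i,k}r_kA_{ik}^*(\cdot)A_{ik}$ and $\sum_iA_{ik}^*A_{ik}=1$. We have

$$
Uu^*-1=M^*u\big(e^{i\kappa G\otimes x}-1\big)Mu^*+M^*[u,M]u^*.
$$

The first term has norm at most $C\mu/w$ on $\mathcal H\otimes\mathcal M$. The second is a function of $t$ bounded by $C\mu\min\{1,|t|\}$. Therefore

$$
A_{ik}^*A_{ik}\le C\mu^2N\qquad(i\ne k).\tag{C8}
$$

The mean score is thus at least $\sum_kr_k\ell_k-C\mu^2N$.

Next, $M^*xM=x+H\vartheta'$ implies $U^*xU=x+H\vartheta'-U^*H\vartheta'U$. Hence $\Delta:=\Phi(x)-x$ equals

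$$
\Delta_0\vartheta'+\sum_{i\ne k}r_k(E_k-E_i)A_{ik}^*\vartheta'A_{ik}+\sum_kr_kE_k\Big(\vartheta'-\sum_iA_{ik}^*\vartheta'A_{ik}\Big).
$$

For every periodic function $\psi$,

$$
U^*\psi(t)U=M^*\psi(t-\kappa G)M.\tag{C9}
$$

The diagonal entries of $uM^*GMu^*$ are $O(\mu^2)$, so the last sum in $\Delta$ is $O(\kappa\mu^2)$. With (C2) and (C8), we obtain

$$
\pm(\Delta-\Delta_0)\le C\mu^2N.\tag{C10}
$$

By (7), the score and $x$ together contribute at least $D-C\mu^2N$.

*The function $q$ under (O1).* Put

$$
v(s)=\operatorname{Tr}e^{iHs}\rho e^{-iHs}G=\sum_{j,k}|\rho_{jk}|^2\omega_{jk}\sin\omega_{jk}s.
$$

Then $|v|\le C\mu^2$, and $v(s)=\mu^2s(1+O(s^2))$. By (C9),

$$
\Phi(q)=q-\kappa q'\,v(\vartheta)+O(\kappa^2\mu^2).
$$

In a fixed neighbourhood of zero, $q'v(\vartheta)\ge c\mu^2q$. Outside it, $q$ is bounded below. Therefore

$$
\Lambda w^2\big(q-\Phi(q)\big)\ge\Lambda\mu^2\big(cq-Cq^3-Cw^{-2}\big).\tag{C11}
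$$

*The function $f$ under (O1).* By (C5), the operator function

$$
\Psi(a)=e^{-ax/2}\big(\Phi(e^{ax})-e^{ax}\big)e^{-ax/2}
$$

on $\mathcal M$ is analytic and bounded by $C\mu^2$ for $|\operatorname{Re}a|<2$. It satisfies $\Psi(0)=0$ and $\Psi'(0)=\Delta$. By (C10), for real $|a|\le1$,

$$
\Psi(a)\le a\Delta_0+C\mu^2(|a|N+a^2).
$$

Since $|\xi(t)-\xi(t-ia/2)|\le C|a|$, we also have

$$
e^{ax/2}qe^{ax/2}\le2\xi^*e^{ax}\xi+Ca^2e^{ax}.
$$

Integrating over the exponentials that define $f$, we get

$$
\Phi(f)-f\le\Delta_0f'+C\mu^2\big(\xi^*f_1\xi+w^{-2}f_1+f''\big)\le\Delta_0f'+C\mu^2(N+\gamma+f'').\tag{C12}
$$

*Operation (O2).* The scores cancel the change of $x$. By Taylor's formula, the contribution of $f$ is

$$
-\mu^2\sum_\pm g_\pm^2\big(f(x\pm a_0)-f(x)\big)\ge(\Delta_0+\mu^2b)f'-C\mu^2f''.\tag{C13}
$$

The operator $g_\pm qg_\pm-g_\pm^2\circ q$ has matrix entries $-\frac12(g_\pm(x)-g_\pm(x'))^2\hat q(x-x')$, and

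$$
|g_\pm(x)-g_\pm(x')|\le\frac{C\lambda|x-x'|}{d(x)d(x')}.
$$

Since $\sum_aa^2|\hat q(a)|\le C$, Young's inequality shows that the contribution of $q$ is at least

$$
-C\Lambda\lambda^2\mu^2w^2d^{-4}.\tag{C14}
$$

*Operation (O3).* We use four estimates:

- The score and the reset together contribute at least $-4w\mu^2\Gamma$.
- Since $\psi^2\circ x=\psi x\psi$ for $\psi=q,\zeta$, (C4) gives $\Gamma\circ x\le w\Gamma+C\gamma$.
- By (C1), $\Gamma\circ f\ge-Cf''$.
- By (C4), $\Pi\Gamma\Pi\circ\Pi q\Pi\ge\Gamma q-C\gamma$.

The total contribution is thus at least $\mu^2[\Gamma(\Lambda w^2q-5w)-Cf''-C\Lambda w^2\gamma]$. The factor $\Lambda w^2q-5w$ is negative only where $\zeta\le Cw^{-2}$. For large $K$, the contribution is therefore at least

$$
\mu^2\big[\lambda_1\Lambda q^3-N-Cf''-C\Lambda w^2\gamma\big].\tag{C15}
$$

*Operation (O4).* By (C1), $q\circ\Xi\ge-Cw_1^{-2}\Xi$. Also $\log\langle\phi|e^x|\phi\rangle\le w_1$. The contribution is therefore at least

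$$
\mu^2\,\Xi\,\big(f-C\Lambda w^{2/3}\big).\tag{C16}
$$

### C.4 Choice of the constants

Add the contributions in C.3. The terms $\Delta_0f'$ in (C12) and (C13) cancel, and $w^2\gamma\le\Xi$ on $\mathcal M$. We obtain

$$
\begin{aligned}
\frac{\mathcal P-D}{\mu^2}\ge{}&(c\Lambda-C)q+\Lambda(\lambda_1-C)q^3\\
&+\big(bf'-Cf''-C\Lambda\lambda^2w^2d^{-4}\big)\\
&+\Xi\big(f-C\Lambda w^{2/3}\big)-C\Lambda w^{-2}.
\end{aligned}
$$

Choose $\lambda_1$ and $\Lambda$ so that the first line is nonnegative.

By (C3), we can then choose $\lambda$ so that $bf'-Cf''\ge w^3d^{-5}$ for $d\le w/2$. The second line is then nonnegative for $d\le c'w$, and is at least $-C'w^{-2}$ elsewhere. Here $c'$ and $C'$ depend on the constants just chosen.

For $d\le2w^{3/4}$ we have $f\ge cw^{3/4}$, so the term containing $\Xi$ is positive for large $K$. For $d\ge2w^{3/4}$ we have $\Xi\le2w^2e^{-w^{1/12}}$, so that term is at least $-w^{-2}$.

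Hence $\mathcal P\ge D-C'\mu^2w^{-2}$. Finally, $\|Y\|\le C'w^2$ and $\log(\|W\|\|W^{-1}\|)\le2w$. Together with (C6), Lemma 7 proves the proposition. ∎
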